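\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\def\clique{\mathcal{C}}
\def\Prob{\mathbf{P}}
\def\E{\mathbb{E}}
\def\Pois{\mathrm{Poisson}}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Short proofs of sparsity and clustering for random clique covers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph assembled from overlapping cliques can have few edges overall and still be tightly knit around most of its vertices. Williamson and Tec proposed such a model, with cliques drawn from the stable beta Indian buffet process. We give a short, self-contained proof of their main result, that this model is sparse and has non-vanishing average local clustering. One fractional moment replaces the asymptotic analysis behind their edge bound, and improves that bound to $O(|V|^{1+\varepsilon})$ for every $\varepsilon>0$. The vertex and clustering statements follow from independent Poisson counts. All three conclusions hold almost surely. The same counts also give the limiting power-law degree distribution.
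\end{abstract}

\section{INTRODUCTION}

Many networks are built from groups, such as the authors of a paper or the cast of a film. The random clique cover of \citet{WT} models this directly: it draws $N$ random groups from an infinite population, and joins two vertices whenever they share a group. A parameter $\sigma$ governs how often new vertices appear.

The main result of that paper (its Propositions 1--3 and Corollary 1) says that the graph $(V,E)$ is both sparse and clustered. As $N\to\infty$,
\begin{enumerate}
\item[(a)] $|V|$ grows as $N^\sigma$;
\item[(b)] $|E|=O\big(\min(N^{(1+\sigma)/2},N^{3\sigma/2})\big)$, and hence $|E|=O\big(\min(|V|^{(1+\sigma)/(2\sigma)},|V|^{3/2})\big)$;
\item[(c)] the average local clustering coefficient stays away from zero.
\end{enumerate}
The original argument takes (a) from \citet{BJP} and (b) from \citet{CCB}. Both papers pass to a continuous-time process, analyze it using regular variation, and transfer the answer back to discrete time. The argument for (c) uses a zeta approximation to the number of cliques containing a vertex.

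In this paper we prove (a)--(c) directly, with one observation for each. The number of vertices is a Poisson process read at deterministic times. The probability of an edge is bounded, through $\min(1,x)\le x^q$, by a product of one factor for each endpoint. The vertices that lie in a single clique are placed independently of all the others. We use only textbook probability, and obtain almost sure statements with the optimal exponent in (b).

The proof is complete by the end of Section~\ref{sec:clustering}. Sections~\ref{sec:degree} and~\ref{sec:intersection} treat two accompanying claims of \citet{WT}: the power law for degrees, which they argue informally, and the density of the intersection graph of the cliques. Section~\ref{sec:related} compares our arguments with earlier ones.

\section{RANDOM CLIQUE COVERS}\label{sec:model}

Fix $\alpha>0$, $0<\sigma<1$ and $c>-\sigma$. Let $\mu=(\mu_1,\mu_2,\dots)$ list, in decreasing order, the points of a Poisson process on $(0,1)$ with the stable beta intensity \citep{TG}
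\[
\nu(dw)=A\,w^{-1-\sigma}(1-w)^{c+\sigma-1}\,dw,
\qquad
A=\frac{\alpha\,\Gamma(1+c)}{\Gamma(1-\sigma)\Gamma(c+\sigma)}.
\]
Given $\mu$, put vertex $i$ in clique $\clique_n$ with probability $\mu_i$, independently over all $i$ and $n$. The graph $G_N=(V_N,E_N)$ has $V_N=\clique_1\cup\dots\cup\clique_N$, and two distinct vertices are adjacent if one of these $N$ cliques contains both.\footnote{\citet{WT} also list the boundary values $c=-\sigma$ and $\sigma=1$, at which $A=0$. They interpret $\sigma=1$ as disjoint cliques with independent $\Pois(\alpha)$ sizes. There the strong law gives $|V_N|\sim\alpha N$, $|E_N|\sim\alpha^2N/2$, and average clustering tending to $1-(1+\alpha)e^{-\alpha}$, so (a)--(c) hold.}

We let $N\to\infty$. For a $\Pois(\tau)$ number of cliques, substitute an independent unit-rate Poisson process $N(\tau)$. Almost sure limits carry over because $N(\tau)/\tau\to1$.

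\subsection{COUNTING VERTICES BY THEIR CLIQUES}

We use two basic facts about Poisson processes \citep{Kingman,LP}.

\emph{Coloring.} Give each point $w$, independently, a color $\ell$ from a countable set with probability $r_\ell(w)$. Then the numbers of points of the different colors are independent Poisson variables with means $\int r_\ell\,d\nu$. (An infinite mean gives an infinite count.)

\emph{Pair formula.} For measurable $g\ge0$, we have $\E\sum_{i\ne j}g(\mu_i)g(\mu_j)=\big(\int g\,d\nu\big)^2$.

Fix $N$. For nonempty $S\subseteq\{1,\dots,N\}$, let $Y_S$ count the vertices $i$ with $\{n\le N:i\in\clique_n\}=S$. By coloring, the $Y_S$ are independent Poisson variables. When $|S|=j$, the mean is the beta integral
\begin{equation}\label{eqn:means}
\lambda_{N,j}=\int w^j(1-w)^{N-j}\,\nu(dw)=A\,\frac{\Gamma(j-\sigma)\,\Gamma(N-j+c+\sigma)}{\Gamma(N+c)}.
\end{equation}
Write $\lambda_N=\lambda_{N,1}$, $\Lambda_N=\lambda_1+\dots+\lambda_N$ and $\kappa=A\,\Gamma(1-\sigma)/\sigma$. Since $\Gamma(x+a)/\Gamma(x+b)\sim x^{a-b}$,
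\begin{equation}\label{eqn:rates}
N\lambda_N\sim\sigma\kappa N^\sigma,\qquad \Lambda_N\sim\kappa N^\sigma .
\end{equation}

\section{GRAPH PROPERTIES}

\subsection{SPARSITY}\label{sec:sparsity}

We count vertices and edges separately, and then compare the two.

\begin{proposition}\label{prop:vertices}
$|V_N|$ is Poisson with mean $\Lambda_N$, and $|V_N|\sim\kappa N^\sigma$ almost surely.
\end{proposition}

\begin{proof}
Color each vertex by the first clique that contains it. A point $w$ receives color $n$ with probability $w(1-w)^{n-1}$, so the increments of $|V_N|$ are independent Poisson variables with means $\lambda_1,\lambda_2,\dots$. The sequence $(|V_N|)$ therefore has the law of $(\Pi(\Lambda_N))$, where $\Pi$ is a unit-rate Poisson process. Now apply the strong law $\Pi(t)/t\to1$ and Equation~\ref{eqn:rates}.
\end{proof}

\begin{proposition}\label{prop:edges}
For every $p>\sigma$, we have $|E_N|=O(N^p)$, both in expectation and almost surely.
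\end{proposition}

\begin{proof}
Choose $q$ with $\sigma<q<\min(p,1)$. Given $\mu$, the union bound shows that $i$ and $j$ are adjacent in $G_N$ with probability at most $\min(1,N\mu_i\mu_j)\le(N\mu_i\mu_j)^q$. By the pair formula,
\begin{equation}\label{eqn:moment}
\E|E_N|\le\frac{N^q}{2}\left(\int w^q\,\nu(dw)\right)^2,
\end{equation}
and the integral is finite because $q>\sigma$ and $c+\sigma>0$. Hence $R=\sum_{k\ge0}2^{-kp}|E_{2^k}|$ has finite mean, and so is finite almost surely. Edges are never removed, so rounding $N$ up to a power of two gives $|E_N|\le R\,(2N)^p$ for all $N$.
\end{proof}

\begin{corollary}\label{cor:sparse}
For every $\varepsilon>0$, almost surely $|E_N|=O(|V_N|^{1+\varepsilon})$. Both bounds in \textup{(b)} hold almost surely.
\end{corollary}

\begin{proof}
Take $p=\sigma(1+\varepsilon)$ in Proposition~\ref{prop:edges} and use Proposition~\ref{prop:vertices}. For (b), take instead $p=\min\big(\frac{1+\sigma}{2},\frac{3\sigma}{2}\big)$, which exceeds $\sigma$.
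\end{proof}

\subsection{LOCAL CLUSTERING}\label{sec:clustering}

The local clustering coefficient $C_i$ is the fraction of pairs of neighbors of $i$ that are themselves adjacent. We take the least favorable convention, $C_i=0$, when $i$ has fewer than two neighbors. Let $\bar C_N$ be the average of $C_i$ over $V_N$, or zero if $V_N$ is empty.

As \citet{WT} observe, the neighbors of a vertex that lies in only one clique are all adjacent. It is enough to count such vertices, provided we make sure that they have two neighbors.

\begin{proposition}\label{prop:clustering}
Almost surely, $\liminf_{N\to\infty}\bar C_N\ge\sigma\mu_1\mu_2>0$.
\end{proposition}

\begin{proof}
Call a vertex of $G_N$ \emph{private} if it lies in exactly one of the $N$ cliques, and \emph{shared} otherwise. Let $M_N$ be the number of these cliques with at least two shared vertices, and let $X_N$ be the number of private vertices in those $M_N$ cliques. Each such vertex has $C_i=1$, so $\bar C_N\ge X_N/|V_N|$.

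Condition on the $Y_S$ with $|S|\ge2$. They determine which cliques $M_N$ counts, while the numbers $Y_{\{n\}}$ of private vertices remain independent $\Pois(\lambda_N)$ variables. So $X_N$ is conditionally Poisson with mean $M_N\lambda_N\le N\lambda_N$. For $\varepsilon>0$, a $\Pois(m)$ variable $X$ satisfies $\E e^{\varepsilon(m-X)}=e^{m(e^{-\varepsilon}-1+\varepsilon)}\le e^{m\varepsilon^2/2}$. Markov's inequality then gives
\[
\Prob\big(X_N\le(M_N-\varepsilon N)\lambda_N\big)\le e^{-\varepsilon^2N\lambda_N/2},
\]
which is summable by Equation~\ref{eqn:rates}. By Borel--Cantelli, almost surely, for all large $N$,
\[
\bar C_N\ge\left(\frac{M_N}{N}-\varepsilon\right)\frac{N\lambda_N}{|V_N|}.
\]
The last factor tends to $\sigma$. Given $\mu$, the strong law shows that the fraction of cliques containing both vertices $1$ and $2$ tends to $\mu_1\mu_2$. In particular these two vertices are eventually shared, so $\liminf M_N/N\ge\mu_1\mu_2$. Let $\varepsilon\to0$ along a sequence.
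\end{proof}

By Fatou's lemma, $\liminf\E\bar C_N>0$ as well. This completes the proof of (a)--(c). Since a positive fraction of the vertices have neighbors, the exponent in Corollary~\ref{cor:sparse} cannot be taken below $1$.

\subsection{DEGREE DISTRIBUTION}\label{sec:degree}

The counts $Y_S$ also describe the neighborhood of a typical vertex. Define a random integer $J\ge1$ by
\begin{equation}\label{eqn:J}
\Prob(J\ge j)=\frac{\Gamma(j-\sigma)}{\Gamma(j)\Gamma(1-\sigma)},
\qquad\text{so that}\qquad
\Prob(J=j)=\frac{\sigma\,\Gamma(j-\sigma)}{j!\,\Gamma(1-\sigma)}.
\end{equation}
Given $J$, let $D$ be Poisson with mean $\Lambda_J$. Let $H_{N,i}$ be the unlabeled graph that $G_N$ induces on the neighbors of $i$. Let $H_N$ be this graph for a uniformly chosen $i\in V_N$, or the empty graph if $V_N$ is empty. The law of $H_N$ averages over both $G_N$ and $i$.

\begin{proposition}\label{prop:degree}
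$H_N$ converges in distribution to the complete graph $K_D$. In particular, the degree of a uniformly chosen vertex converges in distribution to $D$. As $d\to\infty$,
\[
\Prob(D\ge d)\sim\frac{\kappa}{\Gamma(1-\sigma)}\,d^{-1}.
\]
\end{proposition}

\begin{proof}
The vector $Y=(Y_S)$ determines $G_N$ up to isomorphism. Shifting the index in the Poisson mass function gives $\E[Y_S\,g(Y)]=\lambda_{N,|S|}\,\E g(Y+e_S)$ for $g\ge0$, where $e_S$ adds one vertex belonging to exactly the cliques in $S$. The added vertex has neighbor set $\bigcup_{n\in S}\clique_n$, and adding it changes no edge within that set. The cliques are exchangeable, so we may replace this union by $V_{|S|}$. Summing over $S$, for any function $f\ge0$ of unlabeled graphs,
\begin{equation}\label{eqn:palm}
\E\sum_{i\in V_N}f(H_{N,i})=\sum_{j=1}^N\binom Nj\lambda_{N,j}\,\E f(G_N[V_j]),
\end{equation}
where $G_N[V_j]$ is the subgraph of $G_N$ induced on $V_j$.

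Take $0\le f\le1$ and divide by $\Lambda_N$. The left side then differs from $\E f(H_N)$ by at most $\E\big|1-|V_N|/\Lambda_N\big|\le\Lambda_N^{-1/2}$. On the right, the weights $\binom Nj\lambda_{N,j}/\Lambda_N$ sum to one. By Equations~\ref{eqn:means} and~\ref{eqn:rates} they tend to $\Prob(J=j)$ for each $j$, and hence in $\ell^1$ by Scheff\'e's lemma. For fixed $j$, the set $V_j$ is finite, and almost surely every two vertices eventually share a clique. So $G_N[V_j]$ is eventually complete. Since $|V_j|$ is $\Pois(\Lambda_j)$, the right side tends to $\E f(K_D)$.

For the tail, put $h(x)=x\,\Prob(\Lambda_J\ge x)$. Because $\Lambda_j\sim\kappa j^\sigma$ and $\Prob(J\ge j)\sim j^{-\sigma}/\Gamma(1-\sigma)$, the function $h$ is bounded and tends to $\kappa/\Gamma(1-\sigma)$. The $d$th arrival of a unit-rate Poisson process has density $x^{d-1}e^{-x}/(d-1)!$, so for $d\ge2$,
\[
(d-1)\,\Prob(D\ge d)=\int_0^\infty h(x)\,\frac{x^{d-2}e^{-x}}{(d-2)!}\,dx .
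\]
The right side averages $h$ against a probability density whose mass moves to infinity with $d$, so it has the same limit as $h$.
\end{proof}

\begin{corollary}\label{cor:limit}
$\E\bar C_N\to\Prob(D\ge2)\ge1-(1+\alpha)e^{-\alpha}$. If vertices with fewer than two neighbors are instead given coefficient $1$, the average coefficient tends to $1$ in mean.
\end{corollary}

\begin{proof}
$C_i$ is the edge density of $H_{N,i}$, a bounded function that equals $1$ on $K_d$ for $d\ge2$. The inequality holds because $\Lambda_J\ge\Lambda_1=\alpha$.
\end{proof}

Under the second convention every private vertex has coefficient $1$, as in \citet{WT}. The exact limit $1$ then replaces their approximate lower bound $\zeta(2+\sigma)/\zeta(1+\sigma)$.

Equation~\ref{eqn:palm} also shows how little Proposition~\ref{prop:edges} loses. Taking $f$ to be the number of vertices, and estimating the gamma ratios, gives
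\[
2\,\E|E_N|=\sum_{j=1}^N\binom Nj\lambda_{N,j}\Lambda_j=\Theta\Big(N^{1-c}\sum_{j=1}^N\frac{(N-j+1)^{c+\sigma-1}}{j}\Big).
\]
The terms with $j\le N/2$ contribute $\Theta(N^\sigma\log N)$, and the others contribute $O(N^\sigma)$ because $c+\sigma>0$. Thus $\E|E_N|=\Theta(N^\sigma\log N)$.

\subsection{THE INTERSECTION GRAPH OF THE GENERATING CLIQUES}\label{sec:intersection}

Finally, consider the graph on $\{1,\dots,N\}$ that joins $m\ne n$ when $\clique_m\cap\clique_n\ne\emptyset$.

\begin{proposition}
Almost surely this graph has at least $(\mu_1^2-o(1))\binom N2$ edges, so it is dense. Two generating cliques share $\alpha(1-\sigma)/(1+c)$ vertices in expectation.
\end{proposition}

\begin{proof}
The $(\mu_1+o(1))N$ cliques that contain vertex $1$ all meet one another. The expected overlap is $\lambda_{2,2}$, which Equation~\ref{eqn:means} evaluates.
\end{proof}

\section{RELATED WORK}\label{sec:related}

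The model and the statements (a)--(c) are due to \citet{WT}, as is the idea of looking at vertices that lie in one clique. Their clustering argument goes on to average over vertices in $j$ cliques for every $j$. Proposition~\ref{prop:clustering} needs only $j=1$, and does not use the Zipf law.

Poisson counts of new features, and of features with a given membership pattern, are standard for the Indian buffet process \citep{GG,TG}. The content of Proposition~\ref{prop:vertices} and the law in Equation~\ref{eqn:J} are known from \citet{TG} and \citet{BJP}; the latter build on the occupancy theory surveyed by \citet{GHP}. We include a proof to show that the strong law is all that (a) requires. Combining a Poisson tail bound with Borel--Cantelli is also a familiar step, used in a similar setting by \citet{ALC}.

The bound in (b) comes from \citet{CCB}, who study an edge-exchangeable graph with the same conditional edge probabilities. Sharper counts are known in related models whose edges are conditionally independent. \citet[Section~9]{Janson} treats deterministic weights of order $i^{-\gamma}$ in continuous time. By estimating a truncated double sum, he finds that edges outnumber vertices by a logarithmic factor, and he also obtains a power law for degrees. For independent Pareto weights with infinite mean, \citet{AGHL} obtain a logarithmic mean degree, using the tail of a product of weights and a Tauberian theorem, as well as a degree tail of order $1/d$. The orders of growth that we find are therefore familiar. What Proposition~\ref{prop:edges} saves is the analysis: the elementary inequality $\min(1,x)\le x^q$ factorizes the sum over pairs, so we need no asymptotics for ranked weights or their products, no splitting of the sum, no change of time, and no concentration estimate for the edges.

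\citet{CHG} study clustering in the Pareto model. They find that the average coefficient tends to $1$ when vertices of degree below two are left out, and explain this by a core of mutually adjacent hubs. Corollary~\ref{cor:limit} is the counterpart for clique covers, and the mechanism is the one they describe. Their proof computes clustering as a function of degree, which gives finer information. Ours uses the fact that the graphs $G_N$ are nested, so that any fixed finite set eventually becomes a clique. Equation~\ref{eqn:palm} is a discrete case of the Mecke formula, which \citet{VR} and \citet{CPR} use to count vertices of a given degree in graphex processes.

\section{DISCUSSION}

We have derived the sparsity of the random clique cover from one finite moment of $\nu$, and its clustering from the independence of private and shared vertices.

The edge argument uses only monotonicity in $N$ and a bound on the probability of each single edge. It therefore applies to any intensity with $\int w^q\,\nu(dw)<\infty$ for all $q>\sigma$, whatever the dependence between edges. This includes every intensity whose tail $\nu([x,1))$ is regularly varying at zero with index $-\sigma$. In particular, the same lines prove and improve the binary edge bound of \citet{CCB} in their own model.

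\end{document}
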